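# ON FINITE APPROXIMATION IN SMOOTH QUASICONVEX VECTOR PROGRAMMING: NEAR-CRITICAL VALUES, SHARP EXPONENTS AND CONTINUOUS-TIME MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many feasible points must be stored so that their convex combinations match every feasible point, within $\varepsilon$, in each of $k$ quasiconvex objectives. In continuous-time programming, this is the number of schedules from which time-sharing recovers the efficient frontier. A grid uses order $\varepsilon^{-(k-1)}$ points, while order $\varepsilon^{-(k-1)/2}$ is known to suffice for convex objectives. We consider a bounded convex subset of a normed space and objectives that are quasiconvex, with $\alpha$-Hölder derivative, on a uniform neighborhood of it. We prove a dimension-free upper bound governed by the measure of their near-critical values. Under a Łojasiewicz gradient inequality the bound is $O(\varepsilon^{-(k-1)/(1+\alpha)})$, and this order is optimal for every $\alpha\in(0,1]$. In particular, the convex exponent persists for real-analytic quasiconvex indices of finitely many bounded integrals, without convexity of the integrands or a constraint qualification. Smoothness alone does not improve the grid exponent: for each $\varepsilon$ we construct $C^\infty$ pseudoconvex problems, with any prescribed number of derivatives bounded by one, that need $\varepsilon^{-(k-1)}$ points up to logarithmic factors.

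2020 *Mathematics Subject Classification:* 90C29, 90C26, 90C32, 90C48, 52A27.

*Key words and phrases:* quasiconvex vector optimization, continuous-time programming, approximate Pareto sets, near-critical values, Łojasiewicz inequality.

## 1. Introduction

A vector continuous-time program seeks a schedule that makes several accumulated indices small, under constraints imposed at almost every instant. For ratios of integrals, optimality conditions were studied by Zalmai [1] and, in the nonsmooth convex/concave case, by Jović [2]. The latter paper ends by proposing, among other directions, generalized convex objectives and numerical schemes based on the saddle-point structure. Any such scheme must describe a continuum of efficient solutions by finitely many. We determine how many are needed when the objectives are smooth and quasiconvex.

For $k$ arbitrary bounded objectives, the grid argument of Papadimitriou and Yannakakis [3] selects $O(\varepsilon^{-(k-1)})$ solutions. Allowing convex combinations of the selected solutions leads to the convex Pareto sets of Diakonikolas and Yannakakis [4]. For convex objectives the exponent then drops to $(k-1)/2$, by the polytope approximation theorems of Dudley [5] and Bronshtein and Ivanov [6]. Algorithms with this rate are given in [7, 8], and a recent improvement of [3] for convex outcome sets appears in [9].

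These improvements rely on convexity in the objective space. Quasiconvex problems lack it, and a quasiconvex function cannot in general be made convex by relabelling its values [10]. Outer approximation methods for such problems exist [11], but we know of no published dimension-free exponent below $k-1$ for them.

### 1.1. Motivation

**Model 1 (Efficiency indices).** Specific grinding energy, fuel per distance and cost of transport are ratios $F/G$ of accumulated quantities [2]. As a function of $(F,G)$, such an index is analytic and quasiconvex on $\{G>0\}$. An operator stores some schedules and switches among them to reach a desired compromise.

**Model 2 (Implicit indices).** Let the stiffness matrix and the positive definite mass matrix of a structure depend affinely on a design vector. The lowest squared natural frequency is a minimum of Rayleigh quotients. Its negative is therefore quasiconvex, and it is analytic where the eigenvalue is simple.

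**Example (Failure of weighted sums).** Let $0\leqq z(\tau)\leqq1$ on $[0,1]$, put $\zeta=\int_0^1z\,d\tau$, and minimize
$$\Big(\frac{1+3\zeta}{1+\zeta},\ \frac{4-3\zeta}{2-\zeta}\Big).$$
Every feasible schedule is properly efficient. The values at $\zeta=0,\frac12,1$ are $(1,2)$, $(\frac53,\frac53)$ and $(2,1)$. Every feasible point $(\lambda,\eta,v)$ of the vector dual in [2] satisfies $\lambda'\eta\leqq\min\{\lambda'(1,2),\lambda'(2,1)\}\leqq\frac32$, so $\eta\neq(\frac53,\frac53)$.

Slater's condition holds here. So does the regularity condition of [2], since the largest of the affine functions involved has outward slope at least one for large $|z|$. Thus [2, Theorem 4.2] fails as stated, and we do not use it. Nevertheless, time-sharing between the two schedules $z\equiv0$ and $z\equiv1$ gives the entire frontier.

**Our contribution.** We work on a bounded convex set in a normed space, with objectives that are quasiconvex and have $\alpha$-Hölder derivatives on a uniform neighborhood of that set.

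Theorem 3.1 bounds the number of points needed in terms of the measure of the near-critical values. Under a Łojasiewicz inequality it gives the exponent $(k-1)/(1+\alpha)$, which Theorem 4.1 shows to be optimal. Theorem 4.2 shows that, without such an inequality, no finite number of bounded derivatives improves the worst-case exponent $k-1$. It also shows that Theorem 3.1 is sharp, up to logarithms, throughout the range between these exponents. The results concern the number of stored points, and we make no claim about running time.

The proof majorizes a quasiconvex function locally by a ratio with denominator $1/\|u'\|$. It then averages the saddle-point inequalities of the resulting fractional program at a fixed point. Several ingredients have precedents:

- Near-critical values were studied by Yomdin [12], and our invariant is a discrete relative of the talweg length in [13].
- Variational inequalities for linear fractional vector problems appear in [14].
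- Weighted Jensen inequalities underlie the B-vex functions of [15].
- Replacing a Hölder remainder by an inexact quadratic one comes from [16].

Section 2 fixes the setting. Section 3 proves the upper bounds, and Section 4 proves the lower bounds.

## 2. Preliminaries

Let $k\geqq2$, $J=\{1,\dots,k\}$ and $\mathbf 1=(1,\dots,1)$. Vector inequalities are componentwise, and $C_k$ denotes constants depending only on $k$. We consider
$$\text{(VP)}\qquad \min\ u(x)=(u_1(x),\dots,u_k(x))\quad\text{s.t. } x\in X,$$
where $X$ is a nonempty bounded convex subset of a real normed space. Put $U=\{x:\operatorname{dist}(x,X)<1\}$.

**Definition 2.1.** A finite set $Y\subset X$ is an *$\varepsilon$-basis* if for every $x\in X$ there is $y\in\operatorname{conv}Y$ with $u(y)\leqq u(x)+\varepsilon\mathbf 1$. The least size of an $\varepsilon$-basis is denoted by $N(\varepsilon)$.

**Definition 2.2.** Problem (VP) is *regular of order* $\alpha\in(0,1]$ if each $u_j$ is quasiconvex and Fréchet differentiable on $U$, and
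$$\|u_j'(x)\|\leqq1\quad(x\in X),\qquad \|u_j'(x)-u_j'(y)\|\leqq\|x-y\|^\alpha\quad(x,y\in U).$$

The constants $1$ are normalizations. If the objectives are quasiconvex with $\alpha$-Hölder derivatives on some uniform neighborhood of $X$, rescaling the norm and the values makes the problem regular.

**Definition 2.3.** For $\gamma>0$, let $V_j(\gamma)$ be the Lebesgue measure of the set of real numbers within distance $\gamma^{1+1/\alpha}$ of
$$\{u_j(x):x\in X,\ \|u_j'(x)\|\leqq\gamma\}.$$
For $0<\varepsilon\leqq1$, put $\rho=\varepsilon^{1/(1+\alpha)}$ and $n_*=\lfloor\log_2\rho^{-\alpha}\rfloor$, and define
$$\Lambda(\varepsilon)=\max_{j\in J}\ \sum_{n=0}^{n_*}(n+1)^2\,2^n\,V_j(2^{-n}).$$

**Condition (LC).** (Łojasiewicz condition) There are a nonempty finite set $\Gamma\subset\mathbb R$ and numbers $\kappa>0$, $\sigma\in(0,1)$ such that
$$\|u_j'(x)\|\geqq\kappa\operatorname{dist}(u_j(x),\Gamma)^\sigma\qquad(x\in X,\ j\in J).$$

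For a regular problem, (LC) holds whenever the derivatives are bounded away from zero on $X$.

Continuous-time programs enter as follows. Let $\Delta=[0,T]$, and let $\Omega\neq\emptyset$ consist of all essentially bounded measurable $z$ with $h(\tau,z(\tau))\leqq0$ a.e. in $\Delta$. Assume that $f(\cdot,z(\cdot)):\Delta\to\mathbb R^d$ is integrable for every $z\in\Omega$. Consider
$$\text{(CTP)}\qquad\min_{z\in\Omega}\ u(P(z)),\qquad P(z)=\int_\Delta f(\tau,z(\tau))\,d\tau .$$

**Lemma 2.1.** *Let $z^1,\dots,z^p\in\Omega$, and let $\theta$ be a probability vector. There is a measurable partition $\Delta_1,\dots,\Delta_p$ of $\Delta$ such that the schedule $z$ equal to $z^i$ on $\Delta_i$ is feasible and $P(z)=\sum_i\theta_iP(z^i)$.*

*Proof.* By Lyapunov's theorem in the form of [17], for any finite list of integrable functions $\varphi$ there is a partition with $\int_{\Delta_i}\varphi=\theta_i\int_\Delta\varphi$ for all $i$ and $\varphi$. Apply this to the components of the functions $f(\cdot,z^i(\cdot))$. Feasibility is a pointwise property, so it is preserved. □

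We call this operation *time-sharing*. If $P(\Omega)$ is bounded, then (CTP) is (VP) with $X=P(\Omega)$.

We also use the Hartman–Stampacchia theorem [18]: if $K\subset\mathbb R^p$ is nonempty, compact and convex, and $A:K\to\mathbb R^p$ is continuous, then some $\xi\in K$ satisfies $\langle A(\xi),\xi'-\xi\rangle\geqq0$ for all $\xi'\in K$.

## 3. Approximation theorem

We begin with a selection lemma for ratios. It allows a different tolerance in each objective, which is necessary because the objectives may degenerate at different rates.

**Lemma 3.1.** *Let $Z$ be a nonempty set, let $w_j:Z\to[1,3]$ and $G_j:Z\to[1,2]$ for $j\in J$, and let $0<\eta_1\leqq\dots\leqq\eta_k\leqq1$. There is $Y\subset Z$ with*
$$|Y|\leqq C_k\,\frac{1+\log_2(\eta_k/\eta_1)}{\eta_2\cdots\eta_k}$$
*such that, for every $x\in Z$, some probability vector $\theta$ on $Y$ satisfies*
$$\frac{\sum_y\theta_yG_j(y)w_j(y)}{\sum_y\theta_yG_j(y)}\leqq w_j(x)+\eta_j^2\qquad(j\in J).$$

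*Proof.* **Step 1 (A family of rays).** Put $A_j=10k^2/\eta_j$ and
$$\Sigma=\Big\{\beta\in\mathbb R^k_+:\sum_j\eta_j\beta_j=10k^2\Big\}.$$
We construct a finite set $\mathcal B\subset\mathbb R^k_+$ such that the open sets
$$O_b=\{\beta:\|tb-\beta\|_\infty<1\text{ for some }t>0\},\qquad b\in\mathcal B,$$
cover $\Sigma$. Let $\beta\in\Sigma$, so that $\beta_j\leqq A_j$.

If $\beta_1\geqq A_k$, choose a power of two $b_1\in[\beta_1,2\beta_1)$. Put $t=\beta_1/b_1\in(\frac12,1]$ and $b_j=\lfloor\beta_j/t\rfloor$ for $j\geqq2$. This produces at most $(2+\log_2(A_1/A_k))\prod_{j\geqq2}(2A_j+1)$ vectors.

If $\beta_1<A_k$, put $t=1$ and $b_j=\lfloor\beta_j\rfloor$ for all $j$. Since $10k^2-k\eta_k<\sum_j\eta_jb_j\leqq10k^2$, the first $k-1$ coordinates leave at most $k$ choices for $b_k$. This produces at most $k\prod_{j\geqq2}(A_j+1)$ vectors.

Hence $|\mathcal B|$ obeys the bound stated for $|Y|$.

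**Step 2 (Saddle-point inequalities).** Let $K\subset\mathbb R^{2k}$ be the closed convex hull of the points $(w_j(x)G_j(x),G_j(x))_{j\in J}$, $x\in Z$. Every $(F,G)\in K$ has $G_j\in[1,2]$ and $F_j/G_j\in[1,3]$.

For $b\in\mathcal B$, apply the Hartman–Stampacchia theorem on $K$ to the field with components $b_j^2F_j\,(1,-F_j/G_j)$. This field is orthogonal to $(F,G)$. We obtain $\xi^b=(F^b,G^b)\in K$ such that, with $w_j^b=F_j^b/G_j^b$,
$$\sum_j b_j^2\,w_j^bG_j^b\,G_j(x)\,\big(w_j(x)-w_j^b\big)\geqq0\qquad(x\in Z).\tag{3.1}$$
This is the parametric saddle-point inequality of fractional programming, with the particular multipliers $b_j^2F^b_j$. It remains valid when $b$ is replaced by $tb$.

**Step 3 (A fixed point).** Take a continuous partition of unity $(\theta_b)$ on $\Sigma$ subordinate to $(O_b)$. Put
$$\bar G_j(\beta)=\sum_b\theta_b(\beta)G_j^b,\qquad \bar w_j(\beta)=\frac{\sum_b\theta_b(\beta)G_j^bw_j^b}{\bar G_j(\beta)}.$$
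Fix $x\in Z$, and let $q_j(\beta)=(\bar w_j(\beta)-w_j(x))/\eta_j^2$. Apply the Hartman–Stampacchia theorem on $\Sigma$ to the field $(-\eta_jq_j)_{j\in J}$. It gives $\beta\in\Sigma$ such that
$$q_j(\beta)=q:=\max_iq_i(\beta)\qquad\text{whenever }\beta_j>0 .$$
We claim that $q\leqq\frac12$, and we may assume $q>0$.

**Step 4 (The error estimate).** For each $b$ with $\theta_b(\beta)>0$, choose a positive multiple $c^b$ of $b$ with $\|c^b-\beta\|_\infty<1$. Let $\mathbb E_j$ denote averaging over $b$ with weights $\theta_bG_j^b/\bar G_j$. Inside $\mathbb E_j$, write $c=c_j^b$, $w=w_j^b$ and $\delta=w-\bar w_j$.

Then $\mathbb E_j\delta=0$, $|\delta|\leqq2$ and $|c^2-\beta_j^2|\leqq2c+1$. Therefore
$$\mathbb E_j[c^2w\delta]=\mathbb E_j\big[c^2\delta^2+\bar w_j(c^2-\beta_j^2)\delta\big]\geqq\mathbb E_j\big[c^2\delta^2-6c|\delta|-6\big]\geqq-15 .$$
Average (3.1), written for $c^b$, with the weights $\theta_b$. With $\pi_j=G_j(x)\bar G_j\,\mathbb E_j[c^2w]$, we get
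$$\sum_j\pi_j\big(\bar w_j-w_j(x)\big)\leqq-\sum_jG_j(x)\bar G_j\,\mathbb E_j[c^2w\delta]\leqq60k .$$

If $\beta_j=0$, then $\pi_j\leqq12$, and the $j$th term on the left is at least $-24$. Otherwise that term equals $\pi_j\eta_j^2q\geqq0$. Some index $l$ has $\eta_l\beta_l\geqq10k$, and then $\pi_l\eta_l^2\geqq(10k-1)^2$. Thus
$$q\leqq\frac{84k}{(10k-1)^2}<\frac12.$$

**Step 5 (Return to $Z$).** Replace each $\xi^b$ by a point of the convex hull itself, so close that the ratios of all mixtures change by less than $\eta_1^2/2$. By Carathéodory's theorem, each new point involves at most $2k+1$ elements of $Z$. These elements form $Y$. □

The next lemma shows that ratios serve as a local model for every regular objective. Fix $0<\varepsilon\leqq1$ and put $H=2\rho^{\alpha-1}$. Then
$$|a|^{1+\alpha}<\frac\varepsilon2+Ha^2\qquad(a\in\mathbb R).\tag{3.2}$$
Indeed, if $|a|^{1+\alpha}\geqq\varepsilon/2$, then $|a|\geqq\rho/2$, and so $|a|^{\alpha-1}\leqq H$.

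**Lemma 3.2.** *Let $\varphi$ be an objective of a regular problem of order $\alpha$. Let $0<\gamma\leqq1$ and $\ell=\gamma^2/(64H)$. Suppose that $x_1,\dots,x_p\in X$ satisfy*
$$v\leqq\varphi(x_i)\leqq v+\ell,\qquad \gamma/2\leqq g_i:=\|\varphi'(x_i)\|\leqq\gamma .$$
*Put $G_i=\gamma/g_i$ and $w_i=\exp((\varphi(x_i)-v)/\ell)$. Then every convex combination $y=\sum_i\theta_ix_i$ satisfies*
$$\varphi(y)\leqq v+\frac\varepsilon2+\ell\log\frac{\sum_i\theta_iG_iw_i}{\sum_i\theta_iG_i}.$$

*Proof.* Put $t=\varphi(y)-\varepsilon/2$. Quasiconvexity gives $t\leqq v+\ell$. The assertion is immediate if $t\leqq v$, or if the open convex set $D=\{x\in U:\varphi(x)<\varphi(y)\}$ is empty. Otherwise, choose a functional $\nu$ of norm one with $\nu(x-y)<0$ on $D$. Put $a_i=\nu(x_i-y)$, so that $\sum_i\theta_ia_i=0$.

**Step 1.** We show that
$$\varphi(y)\leqq\varphi(x_i)-g_ia+|a|^{1+\alpha}\qquad\text{if }a\leqq a_i\text{ and }|a|<1.\tag{3.3}$$
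If $\|\xi\|<1$ and $\nu(\xi)\geqq-a$, then $x_i+\xi\in U\setminus D$. Hence
$$\varphi(y)\leqq\varphi(x_i+\xi)\leqq\varphi(x_i)+\varphi'(x_i)\xi+\|\xi\|^{1+\alpha}.$$
For $a>0$, take $\|\xi\|=a$ with $\varphi'(x_i)\xi$ tending to $-g_ia$. For $a\leqq0$, take $\nu(\xi)=-a$ with $\|\xi\|$ tending to $|a|$. Both cases give (3.3).

**Step 2.** Put $d_i=\varphi(x_i)-t\in[-\ell,\ell]$. By (3.2) and (3.3), $d_i>g_ia-Ha^2$ for every $a$ allowed in (3.3). Consider
$$a=\frac1{g_i}\Big(d_i+\frac{d_i^2}{4\ell}\Big).$$
We have $|a|\leqq4|d_i|/\gamma<1$ and $Ha^2\leqq d_i^2/(4\ell)$, so $g_ia-Ha^2\geqq d_i$. Consequently $a_i<a$.

Since $s+s^2/4\leqq e^s-1$ on $[-1,1]$, it follows that
$$a_i\leqq\frac{\ell}{\gamma}\,G_i\big(e^{d_i/\ell}-1\big)=\frac\ell\gamma\,G_i\big(w_ie^{-(t-v)/\ell}-1\big).$$
Multiply by $\theta_i$, sum, and solve for $t$. □

We can now prove the main result.

**Theorem 3.1.** *Let (VP) be regular of order $\alpha\in(0,1]$, and let $0<\varepsilon\leqq1$. Then*
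$$N(\varepsilon)\leqq C_k\Big(\Lambda(\varepsilon)\,\varepsilon^{-1/(1+\alpha)}\Big)^{k-1}.$$

*Proof.* **Step 1 (Gradient classes).** For $x\in X$, let $n_j(x)$ be the largest integer $n\in[0,n_*]$ with $\|u_j'(x)\|\leqq2^{-n}$. Fix $\mathbf n=(n_1,\dots,n_k)$ for which the class $X_{\mathbf n}=\{x\in X:n_j(x)=n_j,\ j\in J\}$ is nonempty. Put
$$\gamma_j=2^{-n_j},\qquad\ell_j=\frac{\gamma_j^2}{64H},\qquad\eta_j=2^{n_j-n_*}.$$
Since $\rho^\alpha\leqq2^{-n_*}<2\rho^\alpha$, we have
$$\ell_j\eta_j^2\leqq\varepsilon/32,\qquad \ell_j\leqq\gamma_j^{1+1/\alpha}.\tag{3.4}$$

Divide the $j$th value axis into half-open cells of length $\ell_j$. Let $M_j$ be the number of cells that meet $u_j(X_{\mathbf n})$. By (3.4), these cells lie in the set measured by $V_j(\gamma_j)$. Therefore
$$\frac{M_j}{\eta_j}\leqq\frac{V_j(\gamma_j)}{\ell_j\eta_j}\leqq\frac{128}{\rho}\,2^{n_j}V_j(2^{-n_j}).\tag{3.5}$$

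**Step 2 (Discarding dominated boxes).** Number these cells $1,\dots,M_j$ in increasing order. Their products are boxes indexed by integer vectors $\mathbf i$. Call a box *occupied* if it meets $u(X_{\mathbf n})$.

As in [3], keep only the lowest occupied box on each diagonal $\mathbf i+\mathbb Z\mathbf 1$. Each of its points dominates every point of the later boxes on that diagonal. The number of kept boxes is at most $\sum_l\prod_{j\neq l}M_j$.

**Step 3 (One box).** For a kept box $\prod_j[v_j,v_j+\ell_j)$, let $Z$ be the set of points of $X_{\mathbf n}$ with values in it. If $n_j<n_*$, define on $Z$
$$G_j=\gamma_j/\|u_j'\|,\qquad w_j=\exp\big((u_j-v_j)/\ell_j\big).$$
If $n_j=n_*$, put $G_j=w_j=1$. Apply Lemma 3.1 after ordering the $\eta_j$. For $x\in Z$, let $y$ be the convex combination of selected points that it provides.

If $n_j<n_*$, Lemma 3.2 and (3.4) give
$$u_j(y)\leqq v_j+\frac\varepsilon2+\ell_j\log\big(w_j(x)+\eta_j^2\big)\leqq u_j(x)+\frac\varepsilon2+\ell_j\eta_j^2\leqq u_j(x)+\varepsilon .$$
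If $n_j=n_*$, then $\ell_j\leqq\varepsilon/32$, and quasiconvexity gives $u_j(y)\leqq v_j+\ell_j\leqq u_j(x)+\varepsilon$.

Thus the points selected from all kept boxes of all classes form an $\varepsilon$-basis.

**Step 4 (Counting).** By Lemma 3.1 and Step 2, the class $\mathbf n$ contributes at most
$$C_k\sum_{l\in J}(1+\max\mathbf n)\,2^{\min\mathbf n-n_l}\prod_{j\neq l}\frac{M_j}{\eta_j}$$
points. Insert (3.5). Fix $l$ and the $n_j$ with $j\neq l$, and put $p=\max_{j\neq l}n_j$. Then
$$\sum_{n_l\geqq0}(1+\max\mathbf n)2^{\min\mathbf n-n_l}\leqq(1+p)^2+\sum_{i\geqq1}(1+p+i)2^{-i}\leqq4\prod_{j\neq l}(1+n_j)^2 .$$
Summing over the remaining $n_j$ and over $l$ gives $C_k(\Lambda(\varepsilon)/\rho)^{k-1}$. □

**Remark 3.1.** The selection uses only the $2k$ numbers $u_j(x)$ and $\|u_j'(x)\|$ attached to each point. It can be carried out inside any subset of $X$, and the selected points then approximate that subset. For example, it compresses any given list of efficient solutions.

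### 3.1. Explicit bounds under the Łojasiewicz condition

**Theorem 3.2.** *If (VP) is regular of order $\alpha$ and satisfies (LC), then*
$$N(\varepsilon)=O\big(\varepsilon^{-(k-1)/(1+\alpha)}\big).$$
*The implied constant depends only on $k,\kappa,\sigma$ and $|\Gamma|$.*

*Proof.* Condition (LC) gives $V_j(\gamma)\leqq2|\Gamma|\big((\gamma/\kappa)^{1/\sigma}+\gamma^{2}\big)$ for $\gamma\leqq1$. Since $1/\sigma>1$, the sums defining $\Lambda(\varepsilon)$ are bounded uniformly in $\varepsilon$. Apply Theorem 3.1. □

**Theorem 3.3 (Analytic continuous-time indices).** *In (CTP), let $P(\Omega)$ be bounded. Let $u_1,\dots,u_k$ be real-analytic and quasiconvex on an open convex neighborhood of its closure. Then there are $O(\varepsilon^{-(k-1)/2})$ feasible schedules such that every feasible schedule is matched, within $\varepsilon$ in each objective, by time-sharing among them. The constant depends on the problem.*

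*Proof.* By Lemma 2.1, $X=P(\Omega)$ is convex, and after rescaling the problem is regular of order $1$. Łojasiewicz's inequality [19] states that an analytic function $\varphi$ satisfies $|\varphi(x)-\varphi(x_0)|^{\sigma}\leqq C\|\varphi'(x)\|$ near any point $x_0$, for some $C$ and some $\sigma\in(0,1)$. A finite cover of the closure of $X$ by such neighborhoods gives (LC). Apply Theorem 3.2 and Lemma 2.1. □

The exponent does not depend on the number $d$ of integrals, and $f$ and $h$ need not be convex or smooth. In particular, the theorem covers the fractional problem of [2] when its integrals are bounded and its denominators are bounded away from zero.

## 4. Sharpness

For convex objectives, the exponent $(k-1)/2$ requires no smoothness. The first result of this section shows that for quasiconvex objectives the Hölder exponent matters. The example uses M-quantiles [20].

**Theorem 4.1.** *For every $k\geqq2$ and $\alpha\in(0,1]$ there is a regular problem of order $\alpha$, with derivatives bounded away from zero on $X$, such that*
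$$N(\varepsilon)\geqq c\,\varepsilon^{-(k-1)/(1+\alpha)}$$
*for some $c>0$ and all sufficiently small $\varepsilon$.*

*Proof.* **Step 1 (The objectives).** Let $S=\{s\in[0,1]^k:\sum_js_j=k/2\}$. Let $X\subset\ell_1(S)$ consist of the finitely supported probability vectors. Put $\psi(t)=t+|t|^{1+\alpha}/8$. On $[-2,2]$ we have $\frac12\leqq\psi'\leqq\frac32$ and $|\psi|\leqq\frac52$.

For $\operatorname{dist}(\mu,X)<\frac1{10}$ and $t\in[-1,2]$, define
$$\Psi_j(\mu,t)=\sum_s\mu_s\,\psi(s_j-t).$$
Then $\frac14\leqq-\partial_t\Psi_j\leqq2$ and $\Psi_j(\mu,-1)>0>\Psi_j(\mu,2)$. Let $u_j(\mu)$ be the unique zero of $\Psi_j(\mu,\cdot)$. Its sublevel sets are cut out by the linear inequalities $\Psi_j(\cdot,t)\leqq0$, so it is quasiconvex.

Implicit differentiation gives
$$u_j'(\mu)=\frac{\big(\psi(s_j-u_j(\mu))\big)_{s\in S}}{\sum_s\mu_s\psi'(s_j-u_j(\mu))}\in\ell_\infty(S).$$
This map is bounded and $\alpha$-Hölder. Its norm is at least $\frac18$, because $s_j$ takes both values $0$ and $1$ on $S$. Rescaling makes the problem regular and changes only the constant $c$.

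**Step 2 (Counting).** Let $Y$ be an $\varepsilon$-basis with $\varepsilon\leqq1$, and let $s^*\in S$. The unit mass at $s^*$ has value $s^*$. Hence some $\mu\in\operatorname{conv}Y$ satisfies $u(\mu)\leqq s^*+\varepsilon\mathbf 1$, and so $\Psi_j(\mu,s_j^*)\leqq2\varepsilon$. When we sum over $j$, the linear parts cancel, leaving
$$\sum_s\mu_s\|s-s^*\|_{1+\alpha}^{1+\alpha}\leqq16k\varepsilon .$$
The left side is linear in $\mu$, so some element of $Y$ satisfies the same inequality. By Jensen's inequality, its barycenter is within $(16k\varepsilon)^{1/(1+\alpha)}$ of $s^*$. Thus $|Y|$ balls of this radius cover the $(k-1)$-dimensional polytope $S$. □

The second result shows that near-critical values are a real obstruction, even for very smooth problems in Euclidean spaces. Recall that $\varphi$ is *pseudoconvex* if $\varphi(y)<\varphi(x)$ implies $\varphi'(x)(y-x)<0$.

**Theorem 4.2.** *Let $k,r\geqq2$ be integers. There are $c,C>0$, depending only on $k$ and $r$, with the following property. For all $\varepsilon\in(0,\frac12]$ and $\lambda\in(0,1]$, there are a polytope $X$ of diameter at most one in a Euclidean space and $C^\infty$ pseudoconvex functions $u_1,\dots,u_k$ such that*
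$$\|D^iu_j\|\leqq\lambda/2\quad\text{on }U\qquad(1\leqq i\leqq r,\ j\in J)$$
*and*
$$N(\varepsilon)\geqq c\left(\frac{\lambda}{\varepsilon\,(\log_2(1/\varepsilon))^{C}}\right)^{k-1}.$$
*The problem and its dimension depend on $\varepsilon$ and $\lambda$.*

*Proof.* We imitate an upper quantile, whose value is pinned by a sharp step. Each sharp step is accompanied by a sequence of wider ones, which make the gradient small before the sharp step takes effect.

**Step 1 (The polytope).** Let $m\geqq2$ and $M=2^m$. By the pigeonhole principle, there is $S\subset\{0,\dots,M-1\}^k$ with constant coordinate sum and $|S|\geqq M^{k-1}/k$.

Let $\mathcal D$ be the family of dyadic intervals in $\{0,\dots,M-1\}$. For $s\in S$, define $x^s\in\mathbb R^{J\times\mathcal D}$ by $x^s_{j,I}=1$ if $s_j\in I$, and $x^s_{j,I}=0$ otherwise. Then $\|x^s\|=R:=\sqrt{k(m+1)}$. Put $X=\operatorname{conv}\{x^s:s\in S\}$.

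**Step 2 (The objectives).** Fix two $C^\infty$ functions on $\mathbb R$:

- a convex function $\chi$ with $\chi(t)=0$ for $t\leqq0$ and $\chi(t)=2t-1$ for $t\geqq1$;
- a nondecreasing function $\psi$ with $\psi=0$ on $(-\infty,-1]$, $\psi=1$ on $[1,\infty)$ and $\psi'\geqq\frac14$ on $[-\frac12,\frac12]$.

Note that $\chi$ is nondecreasing and $0\leqq\chi(t)\leqq2\max\{t,0\}$. Put
$$\omega=\frac1{2km(m+2)},\qquad a=\frac{\omega}{2m(m+1)},\qquad t_I=1+\frac{\min I}{M}.$$
Let $a_n=a$ for $n<m$ and $a_m=2$. For $y\in\mathbb R^{\mathcal D}$, define
$$\Phi(y,t)=-t+\sum_{I\in\mathcal D}\sum_{n=0}^ma_n\,\chi\Big(\frac{y_I}\omega-n-1\Big)\,\psi\big(2^n(t_I-t)\big).$$

The function $\Phi$ is convex in $y$, and $\partial_t\Phi\leqq-1$. Its unique zero $t=\varphi(y)$ is therefore $C^\infty$ and quasiconvex. If $\varphi(\tilde y)<\varphi(y)=t$, then $\Phi(\tilde y,t)<0=\Phi(y,t)$, so convexity gives $\varphi'(y)(\tilde y-y)<0$. Hence $\varphi$ is pseudoconvex. Put $u_j(x)=\varphi\big((x_{j,I})_{I\in\mathcal D}\big)$.

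**Step 3 (Derivative bounds).** In this step, $C$ denotes exponents depending only on $k$ and $r$. Fix $y$ with $\|y\|\leqq3R$, and let $t=\varphi(y)$.

Call a pair $(I,n)$ *active* if $y_I\geqq(n+1)\omega$ and $|t_I-t|\leqq2^{-n}$. Near $(y,t)$, the term belonging to an inactive pair is either zero or independent of $t$. Let $p$ be the largest $n$ in an active pair, with $p=0$ if there is none.

If $p\geqq1$ and $(I,p)$ is active, consider the term $(I,p-1)$. Its factor $\chi$ is at least $1$, and the argument of $\psi$ lies in $[-\frac12,\frac12]$. Every term is nonincreasing in $t$, so
$$-\partial_t\Phi(y,t)\geqq a\,2^p/8 .$$
This also holds for $p=0$.

Introduce the variable $\tau=2^pt$. Then $|\partial_\tau\Phi|\geqq a/8\geqq m^{-C}$. Only intervals with $y_I\geqq\omega$ contribute near $(y,t)$, and there are at most $9R^2/\omega^2\leqq m^C$ of them. Every term that depends on $\tau$ locally has $n\leqq p$. Consequently, all derivatives of $\Phi$ in $(y,\tau)$ of orders $1,\dots,r$ have norm at most $m^C$ at this point.

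The derivatives of the implicit function $\tau=2^p\varphi$ are polynomial expressions in these derivatives and $1/\partial_\tau\Phi$. Therefore
$$\|D^i\varphi(y)\|\leqq2^{-p}m^C\leqq m^C\qquad(1\leqq i\leqq r).\tag{4.1}$$

**Step 4 (Values).** We first show that
$$u_j(x^s)\leqq1+(s_j+1)/M.\tag{4.2}$$
Evaluate $\Phi$ at the $j$th block of $x^s$, with $t$ equal to the right side of (4.2). Only the $m+1$ intervals containing $s_j$ contribute. Their terms with $n=m$ vanish, because $t_I-t\leqq-1/M$. The other terms sum to at most $m(m+1)\,a\cdot2/\omega=1<t$. Hence $\Phi<0$, which proves (4.2).

Next,
$$x_{j,I}\geqq\frac1{2km}\quad\Longrightarrow\quad u_j(x)>t_I-\frac1M.\tag{4.3}$$
Indeed, at $t=t_I-1/M<2$, the term $(I,m)$ alone is at least $2$.

**Step 5 (Counting).** Let $Y$ be a $1/M$-basis. Represent each element of $Y$ by a probability measure on $S$, according to its expression as a convex combination of the $x^s$.

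Fix $s\in S$. By (4.2), some $x\in\operatorname{conv}Y$ has $u_j(x)\leqq1+(s_j+2)/M$ for all $j$. Let $\mu$ be the corresponding mixture of the representing measures, so that $x_{j,I}=\mu\{\tilde s:\tilde s_j\in I\}$.

By (4.3), $x_{j,I}<1/(2km)$ whenever $\min I\geqq s_j+3$. The set $\{s_j+3,\dots,M-1\}$ is a union of at most $m$ dyadic intervals. Thus $\mu\{\tilde s_j\geqq s_j+3\}\leqq1/(2k)$ for each $j$, and
$$\mu\{\tilde s:\tilde s\leqq s+2\cdot\mathbf 1\}\geqq\tfrac12 .$$
The measure representing some element of $Y$ satisfies the same inequality.

For a fixed $\tilde s$, at most $\binom{3k-1}{k-1}\leqq8^k$ points $s\in S$ satisfy $\tilde s\leqq s+2\cdot\mathbf 1$, because the coordinate sums agree. Summing over $s$ gives $|S|/2\leqq8^k|Y|$. Hence
$$|Y|\geqq\frac{M^{k-1}}{2k\,8^k}.\tag{4.4}$$

**Step 6 (Normalization).** Divide the norm by $2R$. The diameter of $X$ becomes at most one, and $U$ lies in the region treated in Step 3. By (4.1), all derivatives of orders $1,\dots,r$ are now bounded on $U$ by $m^C/2$, for a fixed $C$.

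Choose the largest $m\geqq2$ with $m^C2^m\leqq\lambda/\varepsilon$, and multiply the objectives by $\lambda m^{-C}$. An $\varepsilon$-basis of the new problem is a $1/M$-basis of the old one. Since
$$M>\frac{\lambda}{2\varepsilon(m+1)^C}\qquad\text{and}\qquad m\leqq\log_2(1/\varepsilon),$$
the assertion follows from (4.4). If no such $m$ exists, then $\lambda/\varepsilon$ is bounded, and constant objectives suffice after decreasing $c$. □

**Remark 4.1.** Taking $\lambda=1$ shows that the grid exponent $k-1$ cannot be improved for smooth pseudoconvex problems as a class.

The problems of Theorem 4.2 are regular of every order $\alpha$, and they satisfy $V_j(\gamma)\leqq\lambda+2\gamma^2$ for $\gamma\leqq1$. Hence
$$\Lambda(\varepsilon)\leqq24+2(n_*+1)^2\lambda\rho^{-\alpha}.$$
For $\rho^\alpha\leqq\lambda\leqq1$, Theorem 3.1 therefore gives $N(\varepsilon)\leqq C_k\big((n_*+1)^2\lambda/\varepsilon\big)^{k-1}$. This matches Theorem 4.2 up to logarithmic factors. Thus Theorem 3.1 is sharp, in that sense, at every order of magnitude from $\varepsilon^{-(k-1)/(1+\alpha)}$ to $\varepsilon^{-(k-1)}$.

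## 5. Conclusion

For objectives that are quasiconvex with $\alpha$-Hölder derivatives on a uniform neighborhood of a bounded convex set, we obtained the following results:

- The number of points needed to generate an $\varepsilon$-accurate frontier has a dimension-free bound in terms of near-critical values. In the worst case, this bound is sharp up to logarithmic factors.
- Under the Łojasiewicz condition, the exact worst-case exponent is $(k-1)/(1+\alpha)$.
- Analytic quasiconvex indices of finitely many bounded integrals need only $O(\varepsilon^{-(k-1)/2})$ stored schedules.
- Bounds on finitely many derivatives, even together with pseudoconvexity, leave the worst-case exponent at $k-1$.

Questions that remain open include: (i) the exact logarithmic factors; (ii) objectives that are quasiconvex only on the feasible set; and (iii) algorithms whose number of subproblems matches Theorem 3.1.
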